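\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\qh}{\hat{\mathbf q}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}

\title{The Optimal Settling Time of Connectivity-Preserving Consensus with Bounded Actuation and Unknown Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast agents with bounded actuation can reach consensus from rest if they must keep every link of an undirected network and know no bound on the communication delays. Let $r$ be the communication radius, $r-\epsilon$ a bound on the initial link lengths, $\rho(r-\epsilon)$ the radius of the group, $D$ its hop diameter, and $T$ the largest delay that actually occurs. Let $K$ solve $K=\rho^2\tanh(\ln(r/\epsilon)/(2K))$. The paper proves that: (1) a controller that uses only position measurements and bounds on the Euler-Lagrange dynamics keeps all links under arbitrary delays and losses; (2) it brings the agents within $\epsilon$ of each other by time $(K+D+2\rho+1)T$ plus one delay-independent travel time, and to exact asymptotic consensus if a local gain is allowed to grow; and (3) in two or more dimensions and for $\epsilon\le r/20$, every deterministic controller that keeps all links for all bounded delays, and leaves an already coincident group in place, needs time $(K-2\rho-1)T$ on some such network with $D\le2\lceil\rho\rceil$. Under these conditions, the optimal worst-case number of delay periods is of order $D\min\{D,\sqrt{\ln(r/\epsilon)}\}$, whatever the number of agents.
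\end{abstract}

\section{Introduction}

A multi-agent system (MAS) with distance-limited communications must protect its links while it moves towards consensus. The usual tool is a potential that penalizes long links~\cite{Ji2007}. Bounded actuation limits the force that such a potential can demand, and delays make the link lengths known to each agent out of date.

For Euler-Lagrange agents that start from rest, Yang, Constantinescu and Shi~\cite{Yang2018} overcome both obstacles by coupling the agents through virtual proxies; see also~\cite{Yang2021}. Their velocity-free controller needs the gravity terms and is analyzed without delays. Their controller for uncertain and delayed networks needs velocities, a linear parameterization of the dynamics, and upper bounds on the delays, which enter its damping gains. Neither comes with a bound on the convergence time. Related designs treat bounded actuation without delays~\cite{Yang2018b}, or delays through a suitable choice of gains~\cite{Yang2018c,Lu2018}. When links cannot break, virtual systems yield bounded velocity-free synchronization~\cite{Abd2011}, and delays with unknown bounds can be tolerated~\cite{Abd2014}. This paper will show that connectivity can be preserved with no knowledge of the delays, and will determine how much time this costs.

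In distributed computing, robots with limited visibility gather by making steps that keep their neighbours in sight~\cite{Ando1999}, also asynchronously~\cite{Lin2007,Kirk2021}. The circumcenter rule needs quadratically many rounds~\cite{Degener2011}. Castenow \emph{et al.}~\cite{Castenow2022} give upper bounds that are quadratic in the size of the swarm for a class of such rules, and study lower bounds for rules that stay in local convex hulls. Those bounds concern memoryless robots that observe current positions. The lower bound in this paper allows arbitrary memory and arbitrary messages. It shows that the decisive quantity is the logarithm of the initial margin $\epsilon$.

With $K$, $\rho$, $D$ and $T$ as in the abstract, the contributions are the following.
\begin{itemize}
\item First, the paper constructs a sequence of at most $K+2\rho+2$ steps that contracts a ball to its centre. Every link survives even if one of its ends is a step ahead of the other (Lemma~\ref{lem:schedule}).
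\item Second, it proves that $K-2\rho-1$ delay periods are necessary in the worst case (Theorem~\ref{thm:lower}). This holds in dimension $n\ge2$, for $\epsilon\le r/20$, and for all deterministic controllers that keep every link for all bounded delays and do not move a coincident group away.
\item Third, it strengthens the main result of~\cite{Yang2018} (Theorem~\ref{thm:main}). For networks that start from rest, one controller dispenses with delay bounds, velocity measurements and a parameterized model, tolerates disturbances that the actuators can overcome, and settles within $(K+D+2\rho+1)T$ plus one travel time. This matches the lower bound in its leading term, constant included, when $\rho$ and $r/\epsilon$ grow and $D=O(\rho)$ (Corollary~\ref{cor:optimal}).
\end{itemize}

The controller asks for more than that of~\cite{Yang2018} in two respects. Neighbours exchange start-up data and a counter instead of proxy positions. Also, constant gains give consensus to any prescribed accuracy, whereas exact convergence with an unknown model uses a growing local gain.

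Several ingredients are borrowed. The proxies and the splitting of the margin come from~\cite{Abd2011,Yang2018}, the counters from Awerbuch's synchronizer~\cite{Awerbuch1985}, and the smoothing from trajectory planning with moving averages~\cite{Biagiotti2012}. The tracking law is a boundary-layer sliding controller~\cite{Slotine1991} with a delayed difference in place of the velocity; see~\cite{Paul2026} for a recent use of that device. The chain of executions in the lower bound follows the coordinated attack argument~\cite{Halpern1990}, and the summation over links is a stress argument as in tensegrity theory~\cite{Roth1981}. The contraction sequence, the network that matches it and the resulting law for $K$ appear to be new.

\section{Connectivity Preservation}\label{sec:conn}

This section states the problem and builds the part of the controller that does not depend on the agent dynamics.

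\subsection{Communications and Objective}

Consider $N\ge2$ labelled agents with positions $\vb q_i\in\mathbb R^n$ in a common frame and initial positions $\vb x_i=\vb q_i(0)$. The initial communication graph has edge set $\mathcal E$. Agent $i$ knows its neighbour set $\mathcal N_i$ and the constants $0<\epsilon<r$. All norms are Euclidean, and $s_+=\max\{s,0\}$.

\begin{assumption}\label{ass:graph}
The graph is undirected and connected, and $\|\vb x_i-\vb x_j\|\le\ell:=r-\epsilon$ for all $(i,j)\in\mathcal E$.
\end{assumption}

A \emph{network} is a graph with initial positions that satisfy Assumption~\ref{ass:graph}. Let $D$ be its hop diameter and $\vb c$ the centre of the smallest ball that contains all $\vb x_i$. Its \emph{radius} is $R=\max\{\ell,\max_i\|\vb x_i-\vb c\|\}$. Put
\begin{equation*}
\rho=\frac R\ell\in[1,D],\qquad \eta=\frac\epsilon r,\qquad L=\ln\frac1\eta .
\end{equation*}

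Agent $j$ emits a signal $y_j(t)$, which is blank for $t<0$. Its neighbour $i$ receives $y_j(t-T_{ji}(t))$. The delays $T_{ji}(t)\in[0,\infty]$ are piecewise continuous and otherwise arbitrary; the value $\infty$ stands for a loss. The delays are \emph{persistent} if $\sup_t\,(t-T_{ji}(t))=\infty$ on every link, that is, if newer information keeps arriving. All bounded delays are persistent.

\begin{problem}\label{prob}
Without knowledge of the delays, keep $\|\vb q_i(t)-\vb q_j(t)\|<r$ for all $(i,j)\in\mathcal E$ and $t\ge0$, and minimize the settling time
\begin{equation*}
t_s=\inf\Big\{t\ge0:\ \sup_{t'\ge t}\max_{i,j}\|\vb q_i(t')-\vb q_j(t')\|\le\epsilon\Big\}.
\end{equation*}
\end{problem}

\begin{definition}
For $\rho,L>0$, $K(\rho,L)$ is the positive solution of
\begin{equation}\label{eq:K}
K=\rho^2\tanh\frac{L}{2K}.
\end{equation}
\end{definition}

The solution exists and is unique because the right side decreases from $\rho^2$ to $0$ as $K$ increases.

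\begin{lemma}\label{lem:K}
$K$ increases with $\rho$ and with $L$. For $L'\ge L$,
\begin{gather}
\tfrac12\min\{\rho^2,\rho\sqrt L\}\le K(\rho,L)\le\min\{\rho^2,\rho\sqrt{L/2}\},\label{eq:Ksize}\\
K(\rho,L')\le K(\rho,L)+\rho\sqrt{(L'-L)/2}.\label{eq:Kshift}
\end{gather}
Further, $K\sim\rho\sqrt{L/2}$ as $L/\rho^2\to0$, and $K\sim\rho^2$ as $L/\rho^2\to\infty$.
\end{lemma}

\begin{proof}
The right side of~\eqref{eq:K} increases with $\rho$ and $L$, and so does $K$. Put $u=L/(2K)$. The upper bounds follow from $\tanh u\le\min\{1,u\}$. From $\tanh u\ge u/(1+u)$ it follows that $2K^2+KL\ge\rho^2L$. One of the two terms on the left is then at least $\rho^2L/2$, which gives the lower bound.

Next, $u\tanh u=L/(2\rho^2)$, which gives the two limits and shows that $u$ increases with $L$. Hence $K^2/L=\rho^2\tanh(u)/(2u)$ decreases with $L$, and
\begin{equation*}
K(\rho,L')-K(\rho,L)\le\frac{K(\rho,L)}{\sqrt L}\big(\sqrt{L'}-\sqrt L\big).
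\end{equation*}
Together with~\eqref{eq:Ksize}, this yields~\eqref{eq:Kshift}.
\end{proof}

\subsection{A Contraction That Tolerates a Lag}

Scaling all positions towards $\vb c$ at the same instant shortens every link. Under unknown delays, however, one end of a link may act before the other. The following lemma, written in units of $\ell$, provides a contraction that allows for this.

\begin{lemma}\label{lem:schedule}
Let $\rho\ge1$, $0<\eta<1$ and $L=\ln(1/\eta)$. There are an integer $1\le k^*\le K(\rho,L)+2\rho+2$ and maps $F_0,\dots,F_{k^*}$ on the ball $\|\vb x\|\le\rho$ such that:
\begin{enumerate}[label=(\roman*)]
\item $F_k(\vb x)$ is a multiple of $\vb x$, by a factor that is nonincreasing in $k$, equal to $1$ at $k=0$ and to $0$ at $k=k^*$;
\item if $\|\vb x-\vb y\|\le1$ and $|k-k'|\le1$, then
\begin{equation*}
\|F_k(\vb x)-F_{k'}(\vb y)\|^2\le1+\eta .
\end{equation*}
\end{enumerate}
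\end{lemma}

\begin{proof}
\emph{Parameters.} Let $L_1=L+\ln3$, $K_1=K(\rho,L_1)$, and
\begin{equation*}
u=\frac{L_1}{2K_1},\qquad \nu=2\sinh^2u,\qquad w=\frac{2u}\nu+\coth u .
\end{equation*}
By~\eqref{eq:K}, $K_1\coth u=\rho^2$, so
\begin{equation}\label{eq:Kw}
K_1w=\rho^2+L_1/\nu .
\end{equation}
The function $\delta\mapsto\delta+\coth(\nu\delta/2)$ is convex on $(0,\infty)$. Its derivative vanishes at $\delta=2u/\nu$, where its value is $w$. Therefore
\begin{equation}\label{eq:tanh}
(w-\delta)\tanh(\nu\delta/2)\le1\qquad\text{for all }\delta\ge0 .
\end{equation}

\emph{First stage.} Let $G(s)=1+\frac\eta2(e^{\nu s_+}-1)$ and $k_1=\lceil K_1\rceil$. For $0\le k\le k_1$, set $F_k(\vb x)=\vb x/A_k(\vb x)$, where $A_k(\vb x)$ is the solution $A\ge1$ of
\begin{equation}\label{eq:A}
A=G\big(\|\vb x\|^2/A+kw-\rho^2\big).
\end{equation}
The right side is continuous, at least $1$, nonincreasing in $A$ and nondecreasing in $k$. Thus $A_k(\vb x)$ exists, is unique and is nondecreasing in $k$. For $k=0$, the argument of $G$ is nonpositive, so $A_0=1$. For $k=k_1$, it is at least $L_1/\nu$ by~\eqref{eq:Kw}, so
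\begin{equation}\label{eq:half}
A_{k_1}\ge1+\tfrac\eta2\big(\tfrac3\eta-1\big)\ge2 .
\end{equation}

Take $\vb x,\vb y$ and $k,k'\le k_1$ as in (ii). Write $A=A_k(\vb x)$, $B=A_{k'}(\vb y)$, $\sigma=\|\vb x\|^2/A$ and $\sigma'=\|\vb y\|^2/B$. Expanding both sides verifies the identity
\begin{equation}\label{eq:identity}
AB\Big\|\frac{\vb x}A-\frac{\vb y}B\Big\|^2=\|\vb x-\vb y\|^2+(B-A)(\sigma-\sigma').
\end{equation}
Let $s=\sigma+kw-\rho^2$, $s'=\sigma'+k'w-\rho^2$ and $\delta=|s-s'|$. Then $A=G(s)$ and $B=G(s')$. Since $G$ is nondecreasing, $(B-A)(s-s')=-|B-A|\delta$, and so
\begin{equation}\label{eq:cross}
(B-A)(\sigma-\sigma')\le|B-A|\,\big(|k-k'|w-\delta\big).
\end{equation}
The positive numbers $A-1+\frac\eta2=\frac\eta2e^{\nu s_+}$ and $B-1+\frac\eta2=\frac\eta2e^{\nu s'_+}$ differ by a factor of at most $e^{\nu\delta}$. Hence
\begin{equation*}
|B-A|\le(A+B-2+\eta)\tanh(\nu\delta/2).
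\end{equation*}
By~\eqref{eq:tanh}, the right side of~\eqref{eq:cross} is at most $A+B-2+\eta$. Because $(A-1)(B-1)\ge0$, identity~\eqref{eq:identity} now gives
\begin{equation*}
\|F_k(\vb x)-F_{k'}(\vb y)\|^2\le\frac{A+B-1+\eta}{AB}\le1+\eta .
\end{equation*}

\emph{Second stage.} For $k=k'=k_1$, the right side of~\eqref{eq:cross} is nonpositive. Then~\eqref{eq:half} and~\eqref{eq:identity} give $\|F_{k_1}(\vb x)-F_{k_1}(\vb y)\|\le\frac12$. Also $\|F_{k_1}(\vb x)\|\le\rho/2$. Let $k_2=\lceil\rho\rceil$ and
\begin{equation*}
F_{k_1+m}=(1-m/k_2)F_{k_1},\qquad m=0,\dots,k_2 .
\end{equation*}
In this stage, the images of $\vb x$ and $\vb y$ under the same map are within $\frac12$, and each step moves a point by at most $\frac12$. This proves (ii) for $k,k'\ge k_1$.

Property (i) holds by construction. Finally, $K_1\le K(\rho,L)+\rho$ by~\eqref{eq:Kshift}, so $k^*=k_1+k_2$ obeys the stated bound.
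\end{proof}

\begin{remark}
The first stage is a wave that travels inwards at constant speed in the variable $\|\vb x\|^2$. Ahead of its bulk runs an exponential tail, which starts at a size set by the margin. The small displacements in the tail create the slack that the next, larger displacements use.
\end{remark}

\subsection{Waypoints and Proxies}

Each agent keeps a table and a counter $k_i$, and emits both.
\begin{enumerate}
\item The table initially holds the agent's own record: its label, $\mathcal N_i$, $\vb x_i$ and the known bounds on its dynamics and actuators. Every record received is added.
\item The table is \emph{complete} when it has a record for every neighbour named in it. As the graph is connected, it then describes the whole network. The agent computes $\vb c$, $R$ and the maps of Lemma~\ref{lem:schedule}, which are the same for all agents.
\item Until its table is complete, the agent keeps $k_i=0$. From then on,
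\begin{equation}\label{eq:counter}
k_i(t)=\min\Big\{k^*,\ 1+\min_{j\in\mathcal N_i}k_{ij}(t)\Big\},
\end{equation}
where $k_{ij}(t)$ is the largest counter received so far from $j$, or $0$ if none has arrived.
\end{enumerate}
Tables and counters change finitely often. If some delays vanish, updates that trigger each other at one instant are performed in sequence. The \emph{waypoint} of agent $i$ is
\begin{equation}\label{eq:z}
\vb z_i(t)=\vb c+\ell F_{k_i(t)}\big((\vb x_i-\vb c)/\ell\big),
\end{equation}
with $\vb z_i(t)=\vb x_i$ for $t<0$. Its \emph{proxy} is the moving average
\begin{equation}\label{eq:proxy}
\qh_i(t)=\int_0^\tau\kappa(s)\,\vb z_i(t-s)\,ds .
\end{equation}
Here $\kappa$ is a probability density on $[0,\tau]$, specified later, that all agents compute alike from the complete table. While $k_i=0$, both $\vb z_i$ and $\qh_i$ equal $\vb x_i$, so the agent does not yet need $\vb c$, $R$ or $\kappa$. The agents measure durations, but need no common time origin and no prior knowledge of $N$ or $D$.

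\begin{proposition}\label{pro:proxy}
Let Assumption~\ref{ass:graph} hold.
\begin{enumerate}[label=(\roman*)]
\item For arbitrary delays, $\|\qh_i(t)-\qh_j(t)\|\le r-\epsilon/2$ for all $(i,j)\in\mathcal E$ and all $t$.
\item For persistent delays, there is $t_c<\infty$ such that $\qh_i(t)=\vb c$ for all $i$ and $t\ge t_c+\tau$.
\item If all delays are at most $T$, then (ii) holds with $t_c=(K(\rho,L)+D+2\rho+1)T$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Counters never decrease, so $k_i\le1+k_{ij}\le1+k_j$ at all times. By symmetry, $|k_i-k_j|\le1$. Lemma~\ref{lem:schedule} gives
\begin{equation*}
\|\vb z_i(t)-\vb z_j(t)\|\le\ell\sqrt{1+\eta}\le\ell+\epsilon/2=r-\epsilon/2 .
\end{equation*}
Averaging with the common density $\kappa$ preserves this bound.

(ii) Let $t_0=0$. By persistence, there is a finite $t_{m+1}\ge t_m$ by which every agent has received, from each neighbour, a signal emitted at or after $t_m$. By induction, at time $t_m$ each table contains all records within $m$ hops. At $t_D$, all tables are complete and all $k_i\ge1$. A second induction, using~\eqref{eq:counter}, gives $k_i(t_{D+m})\ge\min\{m+1,k^*\}$. Thus all waypoints equal $\vb c$ from $t_{D+k^*-1}$ on, and all proxies do so a time $\tau$ later.

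(iii) Take $t_m=mT$ and use the bound on $k^*$.
\end{proof}

Since (i) holds whether or not messages arrive, the argument does not presuppose that the links stay in range.

\section{Kinematic Networks}

Kinematic agents can follow their proxies exactly. Let $\dot{\vb q}_i=\vb u_i$, with each component of $\vb u_i$ bounded in magnitude by $\bar u_i>0$. Choose $\tau=R/\min_i\bar u_i$, $\kappa=1/\tau$ and
\begin{equation}\label{eq:kin}
\vb u_i(t)=\big(\vb z_i(t)-\vb z_i(t-\tau)\big)/\tau .
\end{equation}

\begin{proposition}
Under Assumption~\ref{ass:graph}, the control~\eqref{eq:kin} respects the actuation bounds and keeps all links for arbitrary delays. If the delays are at most $T$, all agents are at $\vb c$ from time $(K(\rho,L)+D+2\rho+1)T+\tau$ on.
\end{proposition}

\begin{proof}
The waypoint stays on the segment from $\vb x_i$ to $\vb c$, so $\|\vb u_i\|\le R/\tau\le\bar u_i$. By~\eqref{eq:proxy}, $\dot{\qh}_i=\vb u_i$ almost everywhere and $\qh_i(0)=\vb x_i$. Hence $\vb q_i=\qh_i$, and Proposition~\ref{pro:proxy} applies.
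\end{proof}

\begin{remark}
Because all paths are straight, the same design serves unicycles. Each agent turns on the spot to face $\vb c$ before its counter leaves $0$. The inequality $|k_i-k_j|\le1$ is unaffected. The time bound grows by $\pi/\bar\omega$, where $\bar\omega$ is the smallest bound on the turning rates.
\end{remark}

\section{Networked Euler-Lagrange Systems}

This section first bounds the settling time from below, and then attains the bound. The agents obey
\begin{equation}\label{eq:EL}
\vb M_i(\vb q_i)\ddot{\vb q}_i+\vb C_i(\vb q_i,\dot{\vb q}_i)\dot{\vb q}_i+\vb g_i(\vb q_i)=\vb f_i+\vb d_i(t).
\end{equation}
The matrix $\vb M_i$ is continuously differentiable, $\vb C_i$ and $\vb g_i$ are locally Lipschitz, and the disturbance $\vb d_i$ is measurable. The components of the control must satisfy $|f_i^m|\le\bar f_i^m$, $m=1,\dots,n$. Three of the four properties used in~\cite{Yang2018} are retained:
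\begin{enumerate}[label=P.\arabic*]
\item\label{P1} $\vb M_i$ is symmetric and $\lambda_{i1}\vb I\preceq\vb M_i\preceq\lambda_{i2}\vb I$, with $\lambda_{i1}>0$.
\item\label{P2} $\dot{\vb M}_i-2\vb C_i$ is skew-symmetric.
\item\label{P3} $\|\vb C_i(\vb q_i,\dot{\vb q}_i)\vb y\|\le c_i\|\dot{\vb q}_i\|\|\vb y\|$, with $c_i\ge0$.
\end{enumerate}

\begin{assumption}\label{ass:force}
There are constants $\gamma_i^m$ such that $|g_i^m(\vb q)-d_i^m(t)|\le\gamma_i^m<\bar f_i^m$ for all $\vb q$, $t$ and $m$.
\end{assumption}

\begin{assumption}\label{ass:rest}
All agents start from rest.
\end{assumption}

For $\vb d_i=\vb 0$, these are Assumptions~3 and~4 of~\cite{Yang2018}. About its dynamics, agent $i$ needs to know only $\lambda_{i1}$, $\lambda_{i2}$, $c_i$, $\gamma_i^m$ and $\bar f_i^m$.

\subsection{Unknown Delay - Connectivity Preservation Conflict}

Fix a graph and the agent models, including their disturbances. In this subsection, a \emph{controller} is any deterministic rule under which the motion and the emitted signal of each agent on $[0,t]$ are determined by its own initial state and by what it receives on $[0,t]$. The rule may use the graph, the exact models, velocities, a common clock, and unlimited memory and messages.

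\begin{definition}\label{def:adm}
A controller is \emph{admissible} if, for all bounded continuous delays and with the agents initially at rest:
\begin{enumerate}[label=(\alph*)]
\item it keeps all links shorter than $r$ from all initial positions that satisfy Assumption~\ref{ass:graph};
\item if all agents start at one point, each stays within $\epsilon$ of that point.
\end{enumerate}
\end{definition}

Condition (b) separates consensus from regulation to a point agreed beforehand. Without it, identical single integrators could all run the saturated law $\dot q_i^m=-\sat(q_i^m)$, which never lengthens a link and uses no communication. Here and below, $\sat$ clips its argument to $[-1,1]$.

\begin{lemma}\label{lem:chain}
Fix a network, an admissible controller, $T>0$ and an integer $J\ge1$. There are points $\vb p_i^k$, $0\le k\le J$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\vb p_i^J=\vb q_i(JT)$ when all delays equal $T$;
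\item $\|\vb p_i^0-\vb x_i\|\le\epsilon$;
\item $\|\vb p_i^{k+1}-\vb p_j^k\|<r$ for $(i,j)\in\mathcal E$ and $0\le k<J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T^{(k)}(t)=T+(\min\{t,JT\}-kT)_+$. This delay is continuous and at most $(J+1)T$. On $[0,JT]$,
\begin{equation}\label{eq:stamp}
t-T^{(k)}(t)=\min\{t,kT\}-T .
\end{equation}
Let $X_k$ be the execution in which all channels have delay $T^{(k)}$, and let $\vb p_i^k$ be the position of agent $i$ at time $JT$ in $X_k$. Since $T^{(J)}\equiv T$, (i) holds.

In $X_0$, agent $i$ receives only blanks on $[0,JT]$. It would receive the same if all agents started at $\vb x_i$. Condition (b) gives (ii).

For (iii), let $Y$ be the execution in which the channels into agent $i$ have delay $T^{(k+1)}$ and all others have delay $T^{(k)}$. In $X_k$, $X_{k+1}$ and $Y$, all delays equal $T$ on $[0,kT]$. By induction over intervals of length $T$, the three executions coincide on $[0,kT]$. By~\eqref{eq:stamp}, everything received in any of them up to time $JT$ was emitted no later than $kT$. Hence, on $[0,JT]$, agent $i$ receives the same signals in $Y$ as in $X_{k+1}$, and agent $j$ the same in $Y$ as in $X_k$. At time $JT$ of $Y$, they are therefore at $\vb p_i^{k+1}$ and $\vb p_j^k$. Condition (a) gives (iii).
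\end{proof}

Thus every admissible controller implicitly contains a sequence of configurations that tolerates a lag, as in Lemma~\ref{lem:schedule}. The next proof shows that no such sequence can be much shorter.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\epsilon\le r/20$ and $\rho\ge1$. There is a network with radius at most $\rho\ell$ and hop diameter at most $2\lceil\rho\rceil$ on which every admissible controller has
\begin{equation*}
t_s\ge\big(K(\rho,L)-2\rho-1\big)T
\end{equation*}
when all delays equal $T$, for every $T>0$.
\end{theorem}

\begin{proof}
Assume $K(\rho,L)>2\rho+1$, as otherwise there is nothing to prove. Take $\ell$ as the unit of length, so that $r=1+\epsilon$ and $\epsilon=\eta/(1-\eta)$.

\emph{Parameters.} Let $L_0=L-\ln7$, which exceeds $1$. Put $K_0=K(\rho,L_0)$ and $\Delta=\rho^2/K_0$. By~\eqref{eq:K},
\begin{equation}\label{eq:Delta}
\Delta=\coth\frac{L_0}{2K_0}>1,\qquad\frac{\Delta+1}{\Delta-1}=e^{L_0/K_0}.
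\end{equation}
Set $\rho_0=\max\{1,\Delta/2\}$ and $J=\lfloor(\rho^2-\rho_0^2)/\Delta\rfloor$. By~\eqref{eq:Ksize}, $\Delta\le2\rho$, so $\rho_0^2/\Delta=\max\{1/\Delta,\Delta/4\}\le\rho$. By~\eqref{eq:Kshift}, $K_0\ge K(\rho,L)-\rho$. Therefore
\begin{equation}\label{eq:J}
0<K(\rho,L)-2\rho-1\le J\le K_0 .
\end{equation}

\emph{The network.} In a plane through the origin, draw rings $k=0,\dots,J$ of radii $\rho_k=\sqrt{\rho_0^2+k\Delta}\le\rho$. Fix an integer $P\ge2\pi\rho/\epsilon$. On each ring, place $P$ agents at the polar angles that are multiples of $2\pi/P$.

Since $\rho_{k+1}-\rho_k=\Delta/(\rho_k+\rho_{k+1})<1<\rho_k+\rho_{k+1}$, there is an angular offset in $(0,\pi)$ at which points of rings $k$ and $k+1$ are a distance $1$ apart. Round it down to a multiple $\theta_k$ of $2\pi/P$. Link each agent of ring $k$ to the two agents of ring $k+1$ at offsets $\pm\theta_k$; if $\theta_k=0$, count the single link twice. These $2P$ links have a common length $\ell_k\in[1-\epsilon,1]$.

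Finally, put an agent at the origin and join it to each ring agent by a straight path of $\lceil\rho\rceil$ equal links through additional agents. The network satisfies Assumption~\ref{ass:graph} and has the stated radius and hop diameter.

\emph{Summation over links.} With the points of Lemma~\ref{lem:chain}, define
\begin{equation*}
a_k=\frac1{P\rho_k^2}\sum_{i\in\text{ring }k}\vb x_i\tr\vb p_i^{J-k}.
\end{equation*}
For a link from $i$ in ring $k$ to $j$ in ring $k+1$, Lemma~\ref{lem:chain}(iii) and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:link}
(\vb x_i-\vb x_j)\tr\big(\vb p_i^{J-k}-\vb p_j^{J-k-1}\big)\le\ell_kr .
\end{equation}
On such a link, $2\vb x_i\tr\vb x_j=\rho_k^2+\rho_{k+1}^2-\ell_k^2$. The two links of this layer at $i$ are mirror images about the line through the origin and $\vb x_i$. Their vectors $\vb x_i-\vb x_j$ therefore sum to $(\ell_k^2-\Delta)\vb x_i/\rho_k^2$. Likewise, the two vectors $\vb x_j-\vb x_i$ at $j$ sum to $(\ell_k^2+\Delta)\vb x_j/\rho_{k+1}^2$. Summing~\eqref{eq:link} over the $2P$ links and dividing by $P$ yields
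\begin{equation*}
(\ell_k^2-\Delta)a_k+(\ell_k^2+\Delta)a_{k+1}\le2\ell_kr\le2b\,\ell_k^2,
\end{equation*}
where $b=r/(1-\epsilon)>1$. It follows that
\begin{equation*}
(\Delta-\ell_k^2)(b-a_k)\le(\Delta+\ell_k^2)(b-a_{k+1}).
\end{equation*}
Since $\ell_k\le1<\Delta$, \eqref{eq:Delta} turns this into
\begin{equation}\label{eq:rec}
(b-a_k)_+\le e^{L_0/K_0}\,(b-a_{k+1})_+ .
\end{equation}

\emph{Conclusion.} Lemma~\ref{lem:chain}(ii) and $\rho_J\ge1$ give $a_J\ge1-\epsilon$. As $\eta\le1/20$,
\begin{equation*}
b-a_J\le\frac{2\eta}{1-2\eta}+\frac\eta{1-\eta}\le\frac{7\eta}2 .
\end{equation*}
By~\eqref{eq:J} and~\eqref{eq:rec}, $b-a_0\le e^{L_0}\cdot7\eta/2=1/2$, so $a_0\ge1/2$. The initial positions on ring $0$ sum to zero. Hence, for any agent $j$,
\begin{equation*}
\frac12\le\frac1{P\rho_0^2}\sum_{i\in\text{ring }0}\vb x_i\tr(\vb p_i^J-\vb p_j^J)\le\max_i\|\vb p_i^J-\vb p_j^J\| .
\end{equation*}
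By Lemma~\ref{lem:chain}(i), two agents are at least $1/2>\epsilon$ apart at time $JT$. Thus $t_s\ge JT$, and~\eqref{eq:J} completes the proof.
\end{proof}

\begin{remark}
The proof uses neither the dynamics nor the actuation bounds. It is unchanged if every agent hears every other agent directly, with delay. It also applies if the tolerance $\epsilon$ in the definition of $t_s$ is replaced by any number below $\ell/2$. It does rely on the requirement, inherited from~\cite{Yang2018}, that \emph{all} initial links be kept, and its network has a number of agents that grows with $\rho$ and $r/\epsilon$.
\end{remark}

\subsection{Actuator Saturation and System Uncertainties}

Let $\mu_i=\min_m(\bar f_i^m-\gamma_i^m)>0$ be the spare actuation of agent $i$. In~\eqref{eq:proxy}, choose
\begin{equation}\label{eq:tau}
\begin{aligned}
\tau&=\max_i\sqrt{8(\lambda_{i2}R+c_iR^2)/\mu_i},\\
\kappa(s)&=\frac4{\tau^2}\min\{s,\tau-s\}.
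\end{aligned}
\end{equation}

\begin{lemma}\label{lem:load}
For arbitrary delays, $\qh_i$ has a Lipschitz derivative, $\qh_i(0)=\vb x_i$ and $\dot{\qh}_i(0)=\vb 0$. Moreover, $\|\dot{\qh}_i\|\le\hat v:=2R/\tau$, $\|\ddot{\qh}_i\|\le\hat a:=4R/\tau^2$ almost everywhere, and
\begin{equation}\label{eq:load}
\lambda_{i2}\hat a+c_i\hat v^2\le\mu_i/2,\qquad c_i\hat v\le\sqrt{c_i\mu_i}.
\end{equation}
\end{lemma}

\begin{proof}
Differentiation of~\eqref{eq:proxy} gives
\begin{align*}
\dot{\qh}_i(t)&=\frac4{\tau^2}\int_{t-\tau/2}^{t}\big[\vb z_i(s)-\vb z_i(s-\tfrac\tau2)\big]ds,\\
\ddot{\qh}_i(t)&=\frac4{\tau^2}\big[\vb z_i(t)-2\vb z_i(t-\tfrac\tau2)+\vb z_i(t-\tau)\big].
\end{align*}
By Lemma~\ref{lem:schedule}(i), $\vb z_i$ moves monotonically along a segment of length at most $R$. Its increments all point in one direction, so an increment, and also the difference of two increments, has norm at most $R$. This proves the bounds on the derivatives. The first inequality in~\eqref{eq:load} follows from~\eqref{eq:tau} and implies the second.
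\end{proof}

Each agent picks an accuracy $\delta_i\in(0,\epsilon/4]$ with
\begin{equation}\label{eq:delta}
\delta_i\big(2\lambda_{i2}+3\sqrt{c_i\mu_i}+2c_i\delta_i\big)\le\mu_i/4,
\end{equation}
and sets $\Phi_i=\sum_m\bar f_i^m$ and $\Lambda_i=2\Phi_i/\lambda_{i1}+2\delta_i$. It also picks a continuous, positive, nonincreasing window $h_i(t)$, possibly constant, with
\begin{equation}\label{eq:h}
h_i(0)<\frac{\mu_i\delta_i}{8\Lambda_i\Phi_i}\sqrt{\frac{\lambda_{i1}}{\lambda_{i2}}}.
\end{equation}
These choices use local data only, so they are available at $t=0$. Let $\vb e_i=\vb q_i-\qh_i$, extended by zero to $t<0$. The control is
\begin{equation}\label{eq:control}
\begin{aligned}
\hat{\vb s}_i(t)&=\vb e_i(t)+\frac{\vb e_i(t)-\vb e_i(t-h_i(t))}{h_i(t)},\\
f_i^m(t)&=-\bar f_i^m\sat\Big(\frac{2\hat s_i^m(t)}{\Lambda_ih_i(t)}\Big).
\end{aligned}
\end{equation}
It is continuous in time, respects the actuation bounds, and uses no velocities.

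\begin{lemma}\label{lem:track}
Under Assumptions~\ref{ass:force} and~\ref{ass:rest}, the solution of~\eqref{eq:EL} and~\eqref{eq:control} exists for all $t\ge0$ and obeys $\|\vb e_i(t)\|<\delta_i$. If $h_i(t)\to0$, then $\vb e_i\to\vb 0$ and $\dot{\vb e}_i\to\vb 0$.
\end{lemma}

\begin{proof}
Drop the index $i$. Since $h$ is bounded away from zero on bounded intervals, the method of steps gives a unique maximal solution. The variable $\vb s=\dot{\vb e}+\vb e$ satisfies $\vb s(0)=\vb 0$ and
\begin{equation}\label{eq:s}
\begin{aligned}
&\vb M\dot{\vb s}+\vb C\vb s=\vb f+\bm\xi,\\
&\bm\xi=\vb d-\vb g-\vb M(\ddot{\qh}-\dot{\vb e})-\vb C(\dot{\qh}-\vb e).
\end{aligned}
\end{equation}

Consider an interval $[0,t_1]$ on which $\|\vb s\|\le\delta$. From $\dot{\vb e}=-\vb e+\vb s$ and $\vb e(0)=\vb 0$, it follows that $\|\vb e\|<\delta$ and $\|\dot{\vb e}\|\le2\delta$ there. By \ref{P1}, \ref{P3}, \eqref{eq:load} and~\eqref{eq:delta}, the terms of $\bm\xi$ that contain $\vb M$ and $\vb C$ have total norm at most
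\begin{equation*}
\lambda_2(\hat a+2\delta)+c(\hat v+2\delta)(\hat v+\delta)\le3\mu/4 .
\end{equation*}
Hence
\begin{equation}\label{eq:xi}
|\xi^m|\le\bar f^m-\mu/4,\qquad m=1,\dots,n .
\end{equation}
Also $\|\vb C\vb s\|\le c(\hat v+2\delta)\delta\le\mu/4$. Then~\eqref{eq:s} gives $\|\vb M\dot{\vb s}\|\le2\Phi$, and so $\|\ddot{\vb e}\|\le\Lambda$. Because $\vb e(0)=\dot{\vb e}(0)=\vb 0$, the extended $\dot{\vb e}$ is $\Lambda$-Lipschitz on $(-\infty,t_1]$. Therefore $\|\hat{\vb s}-\vb s\|\le\Lambda h/2$.

If $|s^m|\ge\Lambda h$, then $\hat s^m$ has the sign of $s^m$ and $|\hat s^m|\ge\Lambda h/2$. The control saturates, and~\eqref{eq:xi} gives $s^m(f^m+\xi^m)\le-\mu|s^m|/4$. If $|s^m|<\Lambda h$, then $s^m(f^m+\xi^m)\le2\bar f^m\Lambda h-\mu|s^m|/4$. By~\ref{P2}, $V=\frac12\vb s\tr\vb M\vb s$ thus satisfies, almost everywhere,
\begin{equation}\label{eq:V}
\dot V\le-\frac\mu4\big(\|\vb s\|-\beta(t)\big),\qquad\beta(t)=\frac{8\Lambda\Phi h(t)}\mu .
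\end{equation}
So $V$ decreases whenever it exceeds $\lambda_2\beta(0)^2/2$. Since $V(0)=0$, condition~\eqref{eq:h} gives
\begin{equation*}
\|\vb s\|\le\sqrt{\lambda_2/\lambda_1}\,\beta(0)<\delta\quad\text{on }[0,t_1].
\end{equation*}
By continuity, $\|\vb s\|$ never reaches $\delta$. The state is then bounded, the solution is global, and all the estimates hold for $t\ge0$.

Now fix $t_0\ge0$. For $t\ge t_0$, \eqref{eq:V} gives $\dot V\le-\mu\beta(t_0)/4$ whenever $V\ge2\lambda_2\beta(t_0)^2$. Hence $\limsup_{t\to\infty}V\le2\lambda_2\beta(t_0)^2$. If $h\to0$, letting $t_0\to\infty$ shows that $\vb s\to\vb 0$. Then $\vb e\to\vb 0$ and $\dot{\vb e}\to\vb 0$.
\end{proof}

\subsection{Unknown Communication Delays}

The main result combines the proxies with the tracking law.

\begin{theorem}\label{thm:main}
Let the MAS~\eqref{eq:EL} satisfy \ref{P1}--\ref{P3} and Assumptions~\ref{ass:graph}--\ref{ass:rest}. Apply the controller~\eqref{eq:counter}--\eqref{eq:proxy}, \eqref{eq:tau}, \eqref{eq:delta}--\eqref{eq:control}, none of whose parameters depends on the delays.
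\begin{enumerate}[label=(\roman*)]
\item For arbitrary delays and losses, the actuation bounds hold and $\|\vb q_i(t)-\vb q_j(t)\|<r$ for all $(i,j)\in\mathcal E$ and $t\ge0$. The controller is admissible.
\item For persistent delays, $\|\vb q_i(t)-\vb c\|<\delta_i$ for all $i$ after a finite time. If in addition all $h_i(t)\to0$, then $\vb q_i\to\vb c$ and $\dot{\vb q}_i\to\vb 0$.
\item If the delays are at most $T$, the bounds $\|\vb q_i-\vb c\|<\delta_i$ hold from the time on the right side of~\eqref{eq:upper} on. In particular,
\begin{equation}\label{eq:upper}
t_s\le\big(K(\rho,L)+D+2\rho+1\big)T+\tau .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
On every link, Proposition~\ref{pro:proxy}(i) and Lemma~\ref{lem:track} give
\begin{equation*}
\|\vb q_i-\vb q_j\|<\delta_i+(r-\epsilon/2)+\delta_j\le r .
\end{equation*}
If all agents start at one point, that point is $\vb c$, the proxies never move, and each agent stays within $\delta_i$ of it. This proves (i). Once the proxies have stopped at $\vb c$, $\vb e_i=\vb q_i-\vb c$. Parts (ii) and (iii) then follow from Lemma~\ref{lem:track} and the corresponding parts of Proposition~\ref{pro:proxy}.
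\end{proof}

\begin{remark}
If $\vb g_i$ is known and $\vb d_i=\vb 0$, as for the velocity-free controller of~\cite{Yang2018}, constant gains suffice for exact consensus. Take $h_i$ constant and $\delta_i\sqrt{4\lambda_{i2}+1}<\min\{\epsilon/4,\mu_i/2\}$. When its proxy has stopped at $\vb c$, let agent $i$ switch to $\vb f_i=\vb g_i-\vb e_i-\bm\vartheta_i$. Here $\bm\vartheta_i=\vb q_i-\bm\zeta_i$ and $\dot{\bm\zeta}_i=\bm\vartheta_i$, with $\bm\vartheta_i=\vb 0$ at the switch. The function $W=\dot{\vb q}_i\tr\vb M_i\dot{\vb q}_i+\|\vb e_i\|^2+\|\bm\vartheta_i\|^2$ starts below $(4\lambda_{i2}+1)\delta_i^2$ and obeys $\dot W=-2\|\bm\vartheta_i\|^2$. So $\|\vb e_i\|<\epsilon/4$ and the actuation bounds continue to hold, and LaSalle's principle gives $\vb q_i\to\vb c$.
\end{remark}

To compare the two theorems, fix one agent model that satisfies \ref{P1}--\ref{P3} and Assumption~\ref{ass:force}, and a class of networks of such agents, initially at rest. Choose an admissible controller for each graph, and take the supremum of $t_s$ over the class and over all delays at most $T$. Let $t^*$ be the infimum of this quantity over the choices of controllers.

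\begin{corollary}\label{cor:optimal}
Let $n\ge2$, $\epsilon\le r/20$ and $T>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $\rho\ge1$ and $D\ge2\lceil\rho\rceil$. For the networks with radius at most $\rho\ell$ and hop diameter at most $D$,
\begin{equation*}
-2\rho-1\le\frac{t^*}T-K(\rho,L)\le D+2\rho+1+\frac\tau T,
\end{equation*}
with $\tau$ evaluated at $R=\rho\ell$. If $r$, $T$ and the model are fixed, $\rho\to\infty$, $\epsilon\to0$ and $D=O(\rho)$, then
\begin{equation*}
t^*=(1+o(1))\,K(\rho,L)\,T .
\end{equation*}
\item Let $D\ge2$. For the networks of hop diameter at most $D$ with agents $\ddot{\vb q}_i=\vb f_i$, $|f_i^m|\le a$,
\begin{equation*}
t^*=\Theta\Big(TD\min\big\{D,\sqrt{\ln(r/\epsilon)}\big\}+\sqrt{Dr/a}\Big),
\end{equation*}
with absolute constants.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The inequalities follow from Theorems~\ref{thm:lower} and~\ref{thm:main}, because $K$ and $\tau$ increase with the radius. In the limit, $\tau=O(\rho)$, whereas $K/\rho\to\infty$ by~\eqref{eq:Ksize}.

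(ii) The upper bound follows from~\eqref{eq:upper} and~\eqref{eq:Ksize}, with $\rho\le D$, $L>1$ and $\tau=\sqrt{8R/a}$.

For the lower bound, first take a path of $D$ links of length $\ell$ along a coordinate axis, with all delays equal to $T$. Each end moves at most $at^2/2$ along the axis by time $t$. Hence $at_s^2\ge D\ell-\epsilon\ge0.9Dr$, which gives the second term.

Before time $T$ nothing is received, so each agent stays within $\epsilon$ of its initial position by Definition~\ref{def:adm}(b). Thus $t_s\ge T$. If $t_s$ is finite, apply Lemma~\ref{lem:chain} with $J=\lfloor t_s/T\rfloor+1$. Alternating between an end agent $i$ and its neighbour gives $\|\vb p_i^J-\vb x_i\|\le Jr+\epsilon+\ell=(J+1)r$. Hence $D\ell\le2(J+1)r+\epsilon$, and $t_s/T\ge0.45D-2$. Together, these bounds give $t^*/T\ge0.15D$.

Lastly, apply Theorem~\ref{thm:lower} with $\rho=\lfloor D/2\rfloor\ge D/3$. With~\eqref{eq:Ksize}, it yields
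\begin{equation*}
\frac D{18}\min\{D,\sqrt L\}\le K(\rho,L)\le\frac{t^*}T+D+1\le11\,\frac{t^*}T,
\end{equation*}
which gives the first term.
\end{proof}

\begin{remark}
The term $KT$ is the cost of not knowing the delays. If the agents know $T$ and share a clock, they can all set $\vb z_i=\vb c$ at time $DT$, when their tables are complete, and settle by $DT+\tau$. A conservative bound does not suffice for this. The proof of Theorem~\ref{thm:lower} uses only delays up to $(K+1)T$, so the theorem also applies to controllers that satisfy Definition~\ref{def:adm} only for delays up to a known bound $\overline T\ge(K+1)T$.
\end{remark}

\section{Examples}

The figures in this section are evaluations of the proved bounds, not simulations.

The delayed network simulated in~\cite{Yang2018} has five agents, $r=1$~m, $\epsilon=0.25$~m and delays up to $0.1$~s. Any connected network of five agents has $D\le4$ and $\rho\le2$, so $K<1.7$ by~\eqref{eq:Ksize}. Theorem~\ref{thm:main} gives $t_s\le1.1\text{ s}+\tau$. The convergence time reported in~\cite{Yang2018} is $3\times10^4$~s. A complete comparison would need the task-space model bounds that enter $\tau$, which are not given there.

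For a large group with $\rho=100$, $D=200$ and $\epsilon/r=10^{-6}$, \eqref{eq:K} gives $K\approx263$. The worst-case optimum lies between $61T$ and $664T+\tau$, however many agents there are. At such margins, the additive terms are still comparable with $K$, and the number of delay periods is a small multiple of $D$. It approaches the quadratic value $\rho^2=10^4$, up to those terms, only when $\ln(r/\epsilon)$ is large compared with $\rho^2$.

\section{Conclusions}

This paper has shown that uncertain Euler-Lagrange agents with bounded actuation, starting from rest on a connected undirected graph, can keep all their links under arbitrary delays and losses while measuring only positions. They reach consensus to any prescribed accuracy whenever newer information keeps arriving, and exactly in the limit if a local gain grows. In two or more dimensions and for $\epsilon\le r/20$, the optimal worst-case settling time among admissible controllers is $KT$, where $K=\rho^2\tanh(\ln(r/\epsilon)/(2K))$, up to $O(D)$ delay periods and one travel time, provided $D\ge2\lceil\rho\rceil$. The analysis assumes exact position measurements and a start-up exchange of records. It leaves open whether the same time is attainable when neighbours exchange only proxy positions, and what the optimal time is on directed graphs.

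\end{document}
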